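# Annealed Frank-Wolfe Layers: The Critical Cooling Rate for Differentiating Strongly Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe method becomes a differentiable layer when its linear oracle is replaced by a softmax of decreasing temperature. We determine how quickly the temperature may fall if backpropagation is to recover the true Jacobian. We consider smooth strongly convex objectives whose linear term is among the parameters, and step sizes $2/(k+2)$. The softmax ranges over an arbitrary convex body, or over finitely many weighted points spanning a polytope. Let $L$ be the smoothness constant and $V$ the largest variance of the softmax distributions. For temperatures $cLV/(k+2)$ with $c>1$, the objective error is $O(1/k)$ and the unrolled Jacobians converge to the Jacobian of the solution, almost everywhere and locally in mean. No regularity of the boundary is assumed. For every $c<1$, there is a one-dimensional instance whose mean Jacobian error grows exponentially.

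## 1 Introduction & Related Work

An optimization layer must return both the solution of a parametric problem and its derivative (Amos & Kolter, 2017; Agrawal et al., 2019). The DFWLayer of Liu et al. (2023) avoids projections and linear systems by unrolling the method of Frank & Wolfe (1956). For $\ell_1$ constraints, it selects vertices through a softmax. Its authors observed that low temperatures improve the solutions but damage the gradients, and proposed annealing to obtain both. Their theorem concerns objective values. It leaves open whether any annealing schedule yields correct gradients.

We answer this question for smooth strongly convex objectives and the standard open-loop step. Above an explicit critical schedule of order $1/k$, the unrolled derivatives are asymptotically exact at almost every parameter. This holds on every convex body, which also removes the restriction to norm constraints that Liu et al. name as a limitation. The constant in the critical schedule cannot be lowered, and geometric cooling can fail however high the initial temperature is.

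Earlier guarantees for unrolling mostly rest on a strict contraction. This is so for smooth iterations (Gilbert, 1992), for path-differentiable ones such as semialgebraic splitting methods (Bolte et al., 2022), and for time-varying proximal methods under partial smoothness and nondegeneracy (Mehmood & Ochs, 2024). Our iteration has no uniform contraction, and a general convex body has none of these structures. Sensitivities of barrier approximations are classically known to converge for smooth nondegenerate constraints (Fiacco, 1976). That result concerns exactly solved subproblems. Rafiey et al. (2026) show almost-everywhere differentiability of a Frank-Wolfe decomposition with finitely many steps.

Probabilistic linear oracles appear in Berthet et al. (2020) and Dalle et al. (2022). The softmax over a convex body defines the entropic barrier (Bubeck & Eldan, 2015), whose central path is the path of simulated annealing (Abernethy & Hazan, 2016). Our analysis of the iterates uses the duality of Bach (2015). The instability at low temperature is related to herding (Welling, 2009).

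## 2 Methodology

Let $\mathcal C\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter $D$. We study
$$x^*(\theta)=\arg\min_{x\in\mathcal C}f(x;\theta),\qquad f(x;\theta)=g(x;\vartheta)+\langle q,x\rangle,\qquad \theta=(q,\vartheta)\in\mathbb R^n\times\Theta .$$
Here $\Theta$ is open, $g$ is $C^3$ near $\mathcal C\times\Theta$, and $\alpha I\preceq\nabla_x^2g\preceq LI$ on $\mathcal C\times\Theta$ for some $\alpha>0$. The map $x^*$ is locally Lipschitz, so $J^*=\partial x^*/\partial\theta$ exists almost everywhere.

Fix a probability measure $\mu$, the *prior*, of one of two kinds:

- **Uniform:** $\mu$ is uniform on $\mathcal C$. Put $\nu=n$.
- **Finite:** $\mu$ has finite support with convex hull $\mathcal C$. Put $\nu=\log(1/\mu_{\min})$, where $\mu_{\min}$ is the smallest weight.

Let $\Lambda(z)=\log\int e^{\langle z,s\rangle}d\mu(s)$. The Boltzmann distribution $\mu_z\propto e^{\langle z,s\rangle}\mu$ has mean $m(z)=\nabla\Lambda(z)$ and covariance $\Sigma(z)=\nabla^2\Lambda(z)$. Set $V=\sup_z\|\Sigma(z)\|\le D^2/4$. From a fixed $x_0\in\mathcal C$, the layer computes
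$$s_k=m\big(-\nabla_xf(x_k;\theta)/\tau_k\big),\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_ks_k,\qquad \gamma_k=\frac2{k+2}.\tag{1}$$
Automatic differentiation returns $J_k=\partial x_k/\partial\theta$.

**Theorem 2.1.** *In this setting, suppose that $\tau_k\downarrow0$ and that $(k+2)\tau_k$ is nondecreasing with limit in $(LV,\infty]$. Then:*

1. *The iterates are feasible, and $f(x_k;\theta)-f(x^*;\theta)\le2\nu\tau_k+\frac{2LD^2}{k+2}$ for $k\ge1$.*
2. *The Jacobians $J_k$ are bounded uniformly in $k$ on compact sets of parameters.*
3. *$J_k(\theta)\to J^*(\theta)$ for almost every $\theta$. Hence $J_k\to J^*$ in $L^p_{\rm loc}$ for every $p<\infty$.*

The proof is in Appendix A.2. The choice $\tau_k=cLV/(k+2)$ with $c>1$ thus gives exact limiting gradients while keeping the usual Frank-Wolfe rate.

On the unit $\ell_1$ ball with equally weighted vertices, $m$ is a softmax over $2n$ points, $\nu=\log 2n$ and $V\le1$. Iteration (1) then differs from DFWLayer in two ways. It uses the open-loop step instead of the short step, and it averages over all vertices instead of first fixing their signs.

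## 3 Sharpness Results

Take $n=1$ and $f=\frac L2(x-\theta)^2$, which has the above form with $q=-L\theta$, up to a term independent of $x$. We say that the layer *explodes* if there are a compact interval $\mathcal I\subset\operatorname{int}\mathcal C$ and $\varepsilon>0$ such that
$$\int_{\mathcal I}|J_k-J^*|\,d\theta\ge e^{\varepsilon k}\quad\text{for all large }k.$$

**Theorem 3.1.**

1. *For every $c\in(0,1)$, there are a finite prior and a starting point for which the layer with $\tau_k=cLV/(k+2)$ explodes.*
2. *Let $\mu$ be uniform on $\{-1,1\}$ and $x_0=\frac12$. The layer explodes whenever $\tau_k\le L\gamma_k/400$ for all $k$.*
3. *Let $\mu=\frac14\delta_{-1}+\frac34\delta_1$ and $x_0=\frac12$. For every schedule with $k\tau_k\to0$, the layer explodes for all $L>0$ outside a countable set.*

The proof is in Appendix A.3. Part 1 shows that the constant $LV$ in Theorem 2.1 is optimal. Parts 2 and 3 apply to the geometric schedule $\tau_k=2^{-\lfloor k/T\rfloor}$ of Liu et al., the former when $L$ is large.

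## 4 Conclusions

For smooth strongly convex problems, $LV/k$ is the critical cooling rate of the layer (1). Above it, the schedules of Theorem 2.1 give correct derivatives almost everywhere on every convex body. Below it, the mean error can grow exponentially in one dimension.

We give no rate for the Jacobians, and we do not treat the case $c=1$ or the short step. For the uniform prior, evaluating $m$ is an integration problem, which can cost more than linear minimization.

## A Appendix

### A.1 Algorithm Details

**Algorithm 1: Annealed Frank-Wolfe layer**

**Input:** the parameter $\theta$, a prior, a schedule and $x_0\in\mathcal C$.

**Forward:** for $k=0,\dots,K-1$, compute
$$y_k=-\nabla_xf(x_k;\theta),\quad z_k=y_k/\tau_k,\quad s_k=m(z_k),\quad d_k=s_k-x_k,\quad x_{k+1}=x_k+\gamma_kd_k.$$

**Backward:** differentiate these operations. With $H_k=\nabla^2_xf(x_k;\theta)$ and $B_k=\partial_\theta\nabla_xf(x_k;\theta)$, this evaluates
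$$J_0=0,\qquad J_{k+1}=(1-\gamma_k)J_k-\frac{\gamma_k}{\tau_k}\Sigma(z_k)(H_kJ_k+B_k).\tag{2}$$

### A.2 Theoretical Results

We first show that the Boltzmann covariance recovers the derivative of the projection onto $\mathcal C$ (Proposition A.4). We then show that recursion (2) tracks this limit.

From now on, $c$ and $C$ denote positive constants that may change. We write $\mathbb B_r$ for the open ball of radius $r$, $G^+$ for the pseudo-inverse, and $|w|_\Sigma^2=\langle w,\Sigma w\rangle$. We begin with standard facts.

**Lemma A.1** (Lovász & Vempala, 2007, §5; Rockafellar & Wets, 1998, Ch. 7, 11, 12). *Let $\varphi$ be closed and convex, with $e^{-\varphi}$ a probability density of mean $0$ and covariance $I$.*

*(a) With constants depending only on the dimension, $\varphi(\omega)\ge c|\omega|-C$ everywhere, and $|\varphi|,|\varphi^*|\le C$ on $\mathbb B_c$.*

*(b) Every sequence of such functions has a subsequence that epi-converges to another such function $\varphi$. The functions and their conjugates converge locally uniformly on the interiors of the limiting domains. Limits of subgradient pairs are subgradient pairs. The log-Laplace transform of $e^{-\varphi}$ is finite exactly on $\operatorname{int}\operatorname{dom}\varphi^*$. There the log-Laplace transforms converge locally uniformly, with their derivatives.*

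Part (a) bounds third moments. So the covariance of the exponential tilts of any log-concave density satisfies the self-concordance inequality
$$\pm\,d\Sigma\preceq C|dz|_\Sigma\,\Sigma.\tag{3}$$

A Boltzmann distribution spreads over a whole face, so we must know how curvature varies along faces. On a smooth developable surface, the radius of curvature is affine along each ruling (Massey, 1962). We need a nonsmooth version.

**Lemma A.2.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex with $1$-Lipschitz gradient. There is a set $X$ of full measure on which $\nabla\Phi$ is differentiable, such that on each set $X\cap\{\nabla\Phi=\text{const}\}$, the map $(\nabla^2\Phi)^+$ is the restriction of an affine map.*

*Proof.* **Step 1: reduction to slices.** Replacing $\Phi$ by $\frac12\Phi+\frac14\operatorname{dist}^2(\cdot,\mathbb B_R)$ for $R=1,2,\dots$, we may assume that $\Phi$ grows superlinearly. Almost every point lies in the relative interior of its fibre $\{\nabla\Phi=\text{const}\}$ (Larman, 1971; see also Caravenna & Daneri, 2010). Fibres of dimension $0$ or $n$ need no argument.

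Split the coordinates as $(t,w)\in\mathbb R^k\times\mathbb R^d$, and fix a bounded open rational polytope $\mathcal B\subset\mathbb R^k$. Consider the $k$-dimensional fibres that are graphs over a set containing $\overline{\mathcal B}$. There are countably many such choices, and any finite subset of the relative interior of a fibre lies over some $\mathcal B$. It therefore suffices to treat one choice.

Put $\psi_t=\Phi(t,\cdot)$. The conjugate $\psi_t^*(y)$ is finite, $1$-strongly convex in $y$, and concave in $t$. Let $Y$ be the measurable set of values of $\nabla_w\Phi$ on our fibres. For $y\in Y$, the fibre over $\mathcal B$ is $\{(t,w_t(y))\}$, where $\partial\psi_t^*(y)=\{w_t(y)\}$. Both $w_t(y)$ and $\psi_t^*(y)$ are affine in $t\in\mathcal B$.

Let $M_t(E)=|(\nabla\psi_t)^{-1}(E)|$ be the Monge–Ampère measure of $\psi_t^*$. Given $s,t\in\mathcal B$, write $t=\lambda s+(1-\lambda)s'$ with $s'\in\mathcal B$ and $0<\lambda<1$. On $Y$, the functions $\psi_t^*$ and $\lambda\psi_s^*+(1-\lambda)\psi_{s'}^*$ have the same gradient. The Monge–Ampère measure is superadditive (Rauch & Taylor, 1977), so $M_t\ge\lambda^dM_s$ on $Y$. Thus all the $M_t$ have the same null sets in $Y$. For each $t$, the Hessian $G_t(y)=\nabla^2\psi_t(w_t(y))$ exists outside such a null set.

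For $y\in Y$, the function
$$D_t^y(h)=\psi_t^*(y+h)-\psi_t^*(y)-\langle w_t(y),h\rangle$$
is nonnegative and concave in $t$. Hence
$$D_t^y\ge\lambda D_s^y.\tag{4}$$
Conjugating gives $\lambda G_t\preceq G_s$. So the $G_t(y)$ have a common range.

We claim the following. If $t_0,\dots,t_l\in\mathcal B$, $\sum\lambda_i=0$ and $\sum\lambda_it_i=0$, then
$$\textstyle\sum_i\lambda_iG_{t_i}(y)^+=0\quad\text{for almost every }y\in Y.\tag{5}$$
Apply (5) to a fixed simplex and one variable point. By Fubini's theorem, $G_t^+$ is then affine along the fibres, outside a Lebesgue null set. Moreover $\nabla^2\Phi=W^\top G_tW$, where $W=[-\partial_tw_t,\ I]$ is constant on the fibre. For $a$ in the common range,
$$\langle W^\top a,(\nabla^2\Phi)^+W^\top a\rangle=\langle a,G_t^+a\rangle.$$
So (5) implies the lemma.

**Step 2: choice of a cell.** Suppose that (5) fails. Write the index $i$ for $t_i$, and put $M=\sum M_i$ and $\rho_i=dM_i/dM$. By the theorems of Lusin and Egorov, there is a compact $Y_0\subset Y$ with $M(Y_0)>0$ on which:

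- the identity in (5) fails at every point;
- $G_i$, $G_i^+$ and $\rho_i>0$ are continuous;
- the second-order expansions of $\psi_i$ at $w_i(y)$ hold uniformly.

For $\tau\le1$, let $A(y)^2$ be the covariance of the density proportional to $e^{(\langle y,w\rangle-\psi_0(w))/\tau}$, with $A(y)\succ0$. Put $E_r(y)=y+\tau A(y)^{-1}\mathbb B_r$. By (3), Lemma A.1(a) and (4), we can fix a small $r$ so that, for $y\in Y_0$, the matrix $A^2$ stays within a factor $2$ of $A(y)^2$ on $E_{4r}(y)$, and
$$D_i^y(\tau A(y)^{-1}\eta)\le C\tau\qquad(|\eta|<4r).\tag{6}$$
Strong convexity then gives $\|\sqrt\tau A(y)^{-1}\|\le C$. The bound on subgradients implied by (6) gives $M(E_{2r}(y))\le C\det A(y)$.

Choose a maximal family of centres in $Y_0$ whose sets $E_{r/4}$ are disjoint. The sets $E_r$ cover $Y_0$, and the sets $E_{2r}$ have bounded overlap. The mean of the above density is an injective function of $y$ with derivative $A^2/\tau$. By superlinear growth, it is bounded for bounded $y$, uniformly in $\tau$. It maps $E_{r/4}(y)$ to a set of volume comparable to $\det A(y)$. Hence $\sum\det A(y)\le C$, where the sum is over the centres.

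For small $c$, the cells with $M(E_r\cap Y_0)\ge c\det A$ therefore cover at least half the mass of $Y_0$. Also $\sum M(E_{2r}\setminus Y_0)\to0$ as $\tau\to0$, because the cells have diameter $O(\sqrt\tau)$. We obtain $\tau_j\to0$ and centres $y_j\to\bar y\in Y_0$ such that, with $A_j=A(y_j)$,
$$M(E_r(y_j)\cap Y_0)\ge c\det A_j,\qquad M(E_{2r}(y_j)\setminus Y_0)\le2^{-j}\det A_j.\tag{7}$$
We may assume that $Z_j=\sqrt{\tau_j}A_j^{-1}\to Z$.

Use the coordinates $w=w_i(y_j)+A_j\omega$ and $y=y_j+\tau_jA_j^{-1}\eta$, and set
$$\psi_{ij}(\omega)=\big[\psi_i(w)-\psi_i(w_i(y_j))-\langle y_j,A_j\omega\rangle\big]/\tau_j .$$
By (6), the sets $\Omega_{ij}=\{|\nabla\psi_{ij}|<2r\}$ are uniformly bounded. The largest $3r$-Lipschitz minorant of $\psi_{ij}$ is convex. It agrees with $\psi_{ij}$ wherever either gradient has norm below $3r$. Along a subsequence, these minorants converge locally uniformly to a convex function $\hat\psi_i$.

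Let $O_i=\{\omega:\partial\hat\psi_i(\omega)\subset\mathbb B_{2r}\}$, which is open, and let $\chi(\eta)=(2r-|\eta|)_+$. Then $\chi(\nabla\psi_{ij})\to\chi(\nabla\hat\psi_i)$ in $L^2$, and the limit vanishes almost everywhere outside $O_i$. By (7), $O_i$ is nonempty. Again by (7), almost every $\omega\in O_i$ is *good*: $\nabla\psi_{ij}(\omega)\to\nabla\hat\psi_i(\omega)$, and the corresponding $y$ lies in $Y_0$ for all large $j$.

**Step 3: certain directional derivatives are affine.** For good $\omega$, $b\in\mathbb R^d$ and every $s\in\mathbb R$, the uniform expansion gives
$$\psi_{ij}(\omega+sZ_jb)\to\hat\psi_i(\omega)+s\langle Zb,\nabla\hat\psi_i(\omega)\rangle+\tfrac{s^2}2\langle b,G_i(\bar y)b\rangle.\tag{8}$$
The left side is convex in $\omega$. Letting $s\to\pm\infty$ in Jensen's inequality shows that $\langle Zb,\nabla\hat\psi_i\rangle$ preserves all convex combinations among good points. Some good point lies inside a nondegenerate simplex of good points. Hence this function is affine on the good points.

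Fix $a$ in the common range at $\bar y$, and put $b_i=G_i(\bar y)^+a$. Let $\kappa_i$ be the slope of $\langle Zb_i,\nabla\hat\psi_i\rangle$.

**Step 4: the slopes coincide.** The function $F_{ij}=\langle Z_jb_i,\nabla\psi_{ij}\rangle$ has gradient $Z_j^{-1}Gb_i$, where $G=\nabla^2\psi_i\preceq I$. Since $\nabla^2\psi_{ij}=Z_j^{-1}GZ_j^{-1}$,
$$|Z_j^{-1}Gv|^2\le|v|^2\operatorname{tr}\nabla^2\psi_{ij}.\tag{9}$$
The trace has bounded integral over $\Omega_{ij}$, because $\psi_{ij}$ agrees there with a $3r$-Lipschitz convex function.

Define $\zeta_j(y)=Z_j^{-1}G_i(y)G_i(y)^+a$ on $Y_0$, and $\zeta_j=0$ elsewhere. The ranges agree, so $\zeta_j$ does not depend on $i$. By (9), both $\nabla F_{ij}$ and $\zeta_j$ are bounded in $L^2(\Omega_{ij})$. Their difference tends to $0$ in $L^1(\Omega_{ij})$. Over $Y_0$, this follows from (9) and the continuity of $G_i^+$. Elsewhere it follows from (7) and Cauchy–Schwarz.

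Also $\nabla F_{ij}\rightharpoonup\kappa_i$ locally on $O_i$. Consequently
$$\kappa_i=\lim_j\frac{\int\chi(\nabla\psi_{ij})\,\zeta_j\,d\omega}{\int\chi(\nabla\psi_{ij})\,d\omega}
=\lim_j\frac{\int_{Y_0}\chi(\eta)\zeta_j\rho_i\,dM}{\int_{Y_0}\chi(\eta)\rho_i\,dM}
=\lim_j\frac{\int_{Y_0}\chi(\eta)\zeta_j\,dM}{\int_{Y_0}\chi(\eta)\,dM},$$
where the last equality uses the continuity of $\rho_i$. So all the $\kappa_i$ equal one vector $\kappa$.

**Step 5: contradiction.** For $y\in Y_0$, put $\omega_i=A_j^{-1}(w_i(y)-w_i(y_j))$. Then $\sum\lambda_i\omega_i=0$. By Steps 3 and 4, each function $\langle Z_jb_i,\eta\rangle-\langle\kappa,\omega_i\rangle$ approaches a constant in mean, with respect to $\chi M|_{Y_0}/\det A_j$.

Sum with the weights $\lambda_i$, and put $\beta=\sum\lambda_ib_i$. It follows that $\langle Z\beta,\nabla\hat\psi_0\rangle$ is constant almost everywhere on $O_0$. Now (8), with $b=\beta$ and small $s$, gives $\langle\beta,G_0(\bar y)\beta\rangle=0$. Since $\beta$ lies in the range of $G_0(\bar y)$, we get $\beta=0$. As $a$ was arbitrary, the identity in (5) holds at $\bar y\in Y_0$, a contradiction. ∎

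Until Lemma A.5, the prior is uniform. Let $\Pi$ be the projection onto $\mathcal C$, and let $P=D\Pi$ where this exists. Let $\sigma$ be the support function of $\mathcal C$, and put $\delta(x,y)=\sigma(y)-\langle y,x\rangle$.

Given $u$ and $\tau$, let $z$ be the unique solution of $m(z)+\tau z=u$. Define
$$x=\Pi_\tau(u)=m(z),\quad y=\tau z,\quad \Sigma=\Sigma_\tau(u)=\Sigma(z),\quad N=N_\tau(u)=\Sigma^{1/2}+\tau\Sigma^{-1/2}.$$
Then $P_\tau:=D\Pi_\tau=\Sigma(\Sigma+\tau I)^{-1}$, so $\Pi_\tau$ is $1$-Lipschitz. Introduce the coordinates
$$x'=x+\Sigma^{1/2}\omega,\qquad y'=y+\tau\Sigma^{-1/2}\eta,\qquad w=P_\tau\omega+(I-P_\tau)\eta,\tag{10}$$
so that $x'+y'=u+Nw$. Let $e^{-\varphi}$ be the density of $\mu_z$ in the coordinate $\omega$. Then:

- $x'=\Pi(x'+y')$ exactly when $\eta\in\partial\varphi(\omega)$;
- $x'=\Pi_\tau(x'+y')$ exactly when $\omega$ is the mean of $e^{-\varphi}$ tilted by $\eta$.

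Lemma A.1(a) becomes
$$x+\Sigma^{1/2}\mathbb B_c\subset\mathcal C,\qquad |\Sigma^{-1/2}(s-x)|\le C+C\frac{\delta(s,y)}\tau\ \ (s\in\mathcal C),\qquad \delta(x,y')\le C\tau\ \ (|\eta|<c).\tag{11}$$
The inclusion gives $\delta(x,y')\ge c|y'|_\Sigma$ for all $y'$, and hence $|z|_\Sigma\le C$. The middle bound, applied on a ball in $\mathcal C$, shows that $N$ is bounded when $u$ is bounded and $\tau\le1$.

Define the cells
$$\mathcal Q_R(u,\tau)=\{u'\in u+N_\tau(u)\mathbb B_R:\ R^{-1}\Sigma_\tau(u)\preceq\Sigma_\tau(u')\preceq R\,\Sigma_\tau(u)\}.$$
They need not shrink to a point. They nevertheless satisfy a density theorem, by a covering argument in the spirit of Caffarelli & Gutiérrez (1996).

**Lemma A.3.** *Let $K_1\subset K_2\subset\cdots$ be measurable sets whose union has full measure. For almost every $u$ and every $R$,*
$$\lim_{i\to\infty}\ \sup_{\tau\le1}\ \frac{|\mathcal Q_R(u,\tau)\setminus K_i|}{\det N_\tau(u)}=0.$$

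*Proof.* We first show that
$$N_{\tau'}(u)^2\preceq C\,N_\tau(u)^2\qquad(\tau'\le2\tau).\tag{12}$$
Let primes mark the quantities at $(u,\tau')$. Since $x+y=x'+y'$,
$$\delta(x',y)+\delta(x,y')=\delta(x,y)+\delta(x',y')-|x-x'|^2\le C\tau .$$
For $h\in\Sigma'^{1/2}\mathbb B_c$, both points $x'\pm h$ lie in $\mathcal C$. So $\delta(x'\pm h,y)\le2\delta(x',y)$, and (11) gives $|\Sigma^{-1/2}h|\le C$.

For $h\in\tau'\Sigma'^{-1/2}\mathbb B_c$,
$$\textstyle\sum_\pm\delta(x,y'\pm h)\le\sum_\pm\delta(x',y'\pm h)+2\delta(x,y')\le C\tau,$$
so $|h|_\Sigma\le C\tau$. Thus $\Sigma'\preceq C\Sigma$ and $\tau'^2\Sigma'^{-1}\preceq C\tau^2\Sigma^{-1}$. Since $N^2=\Sigma+2\tau I+\tau^2\Sigma^{-1}$, (12) follows.

Fix $R$, $i$ and $\lambda>0$. Consider the cells centred in a given ball whose ratio exceeds $\lambda$. Select a maximal disjoint family greedily, going down through the dyadic ranges of $\tau$. Every cell $\mathcal Q_R(u,\tau)$ under consideration meets a selected cell $\mathcal Q_R(\hat u,\hat\tau)$ with $\tau\le2\hat\tau$. Applying (12) at a common point gives $u\in\hat u+N_{\hat\tau}(\hat u)\mathbb B_{C}$.

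The centres therefore form a set of outer measure at most $C\lambda^{-1}|\mathbb B_{C}\setminus K_i|$, with $C$ independent of $i$. This tends to $0$, and the supremum in the lemma is nonincreasing in $i$. ∎

**Proposition A.4.** *For the uniform prior and almost every $u$, we have $P_\tau(u')\to P(u)$ as $\tau\to0$ with $|u'-u|=O(\sqrt\tau)$.*

*Proof.* Apply Lemma A.2 to the two convex functions with gradients $\Pi$ and $\mathrm{id}-\Pi$. Let $X$ be the intersection of the resulting sets. Choose increasing compact sets $K_i\subset X$, with union of full measure, on which $P$ is continuous and $\Pi$ is uniformly differentiable. Our main task is to prove that
$$\Pi_\tau(u)-\Pi(u)=o(\sqrt\tau)\tag{13}$$
at every $u$ satisfying Lemma A.3.

Take $\tau_j\to0$, and let the index $j$ mark the quantities at $(u,\tau_j)$. Pass to a subsequence with $\varphi_j\to\varphi$, $P_j\to\bar P$, $N_j\to\bar N$ and $(x_j,y_j)\to(\bar x,\bar y)$.

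Split $\mathbb R^n=E_1\oplus U\oplus E_0$, where $E_1$ and $E_0$ are the eigenspaces of $\bar P$ for $1$ and $0$. Write $\omega=(t,\xi,r)$ and $\eta=(t^*,\pi,v)$ accordingly. Since $N_j(P_j(I-P_j))^{1/2}=\sqrt{\tau_j}I$, the matrix $\bar N$ vanishes on $U$.

**Step 1: compactness.** Let $\mathcal T$ be the projection of $\operatorname{int}\operatorname{dom}\varphi$ to $E_1$, and let $\mathcal V$ be the projection of $\operatorname{int}\operatorname{dom}\varphi^*$ to $E_0$. Both contain $0$. Consider the open convex set
$$\mathcal W=\bar P\operatorname{int}\operatorname{dom}\varphi+(I-\bar P)\operatorname{int}\operatorname{dom}\varphi^*.$$
Suppose that a linear form $\ell$ is bounded above on $\mathcal W$. Then $\bar P\ell$ is bounded above on $\operatorname{dom}\varphi$, so it is a recession direction of $\operatorname{dom}\varphi^*$. On that set $(I-\bar P)\ell$ is bounded above. Hence $\langle\bar P\ell,(I-\bar P)\ell\rangle\le0$, which forces $\ell\perp U$. Therefore $\mathcal W=\mathcal T\times U\times\mathcal V$.

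Let $w_j\to w\in\mathcal W$. Write $w_j=P_ja_j+(I-P_j)b_j$, where $a_j$ and $b_j$ converge to interior points of $\operatorname{dom}\varphi$ and $\operatorname{dom}\varphi^*$. Any pair $(\omega_j,\eta_j)$ with coordinate $w_j$ in (10) satisfies
$$\langle\omega_j-a_j,\eta_j-b_j\rangle\le0.$$

For the pair belonging to $\Pi$, we have $\langle\omega_j,\eta_j\rangle=\varphi_j(\omega_j)+\varphi_j^*(\eta_j)$. The left side above is then at least $c|\omega_j|+c|\eta_j|-C$. So these pairs are bounded.

For the pair belonging to $\Pi_{\tau_j}$, we have $\omega_j=\nabla\Lambda_j(\eta_j)$, where $\Lambda_j$ is the log-Laplace transform of $e^{-\varphi_j}$. Convexity gives
$$c|\eta_j|-C\le\Lambda_j(\eta_j)-\langle a_j,\eta_j\rangle\le\Lambda_j(b_j)-\langle a_j,b_j\rangle\le C.$$
By Fatou's lemma and Lemma A.1(b), all limit points of $\eta_j$ lie in $\operatorname{int}\operatorname{dom}\varphi^*$. So $\nabla^2\Lambda_j(\eta_j)$ stays comparable to $I$.

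Thus for each compact $\mathcal K\subset\mathcal W$, there is $R$ with $u+N_j\mathcal K\subset\mathcal Q_R(u,\tau_j)$ for large $j$. By Lemma A.3 and Fatou's lemma, almost every $w\in\mathcal W$ has the following property: for some $i$, the point $u_j'=u+N_jw$ lies in $K_i$ infinitely often.

**Step 2: the limit is quadratic along $U$.** Fix such a $w$, with components $t\in\mathcal T$ and $v\in\mathcal V$. Along a subsequence, $u'_j\to u'\in K_i$. By (10) and Step 1,
$$\Pi(u')=\bar x+\bar Nt,\qquad u'-\Pi(u')=\bar y+\bar Nv.\tag{14}$$

Put $P'=P(u')$. Moving $u_j'$ by $\sqrt{\tau_j}h$ moves $w$ by $(P_j(I-P_j))^{1/2}h$, whose limit lies in $U$. The corresponding pairs for $\Pi$ stay bounded. By uniform differentiability, the limits of their increments satisfy
$$(I-\bar P)^{1/2}P'h=\bar P^{1/2}\Delta\omega,\qquad \bar P^{1/2}(I-P')h=(I-\bar P)^{1/2}\Delta\eta .$$
Since $h$ is arbitrary and $P'$ is symmetric, $P'=0$ on $E_0$ and $P'=I$ on $E_1$. On $U$, with $S=\bar P(I-\bar P)^{-1}$,
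$$\Delta\xi=S^{-1/2}P'h,\qquad\Delta\pi=S^{1/2}(I-P')h.$$

Define
$$\mathcal L(t,\xi,v)=\inf_r\,[\varphi(t,\xi,r)-\langle v,r\rangle].$$
This function is convex in $(t,\xi)$ and concave in $v$. For $(t,v)\in\mathcal T\times\mathcal V$, both $\mathcal L(t,\cdot,v)$ and its conjugate are finite on nonempty open sets.

The limiting pairs $(\xi,\pi)$ above lie in the graph of $\partial_\xi\mathcal L$. As $h$ ranges over $U$, they fill an affine maximal monotone set, which must be the whole graph. Hence
$$\mathcal L(t,\xi,v)=\tfrac12\langle\xi,Q(t,v)\xi\rangle+\langle l(t,v),\xi\rangle+b(t,v),\qquad Q\succ0,\tag{15}$$
where $Q=S^{1/2}\big((P'|_U)^{-1}-I\big)S^{1/2}$.

This holds for almost every $(t,v)$. By convexity, $\mathcal L$ is finite on $\mathcal W$, and a finite saddle function on an open convex product is continuous. So (15) holds everywhere, with continuous coefficients.

**Step 3: the conditional mean is affine.** By (14), varying $t$ moves $u'$ affinely within a fibre of $\mathrm{id}-\Pi$. Varying $v$ moves it affinely within a fibre of $\Pi$. Also
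$$Q^{-1}=S^{-1/2}\big((I-P'|_U)^{-1}-I\big)S^{-1/2}.$$
Lemma A.2, Fubini's theorem and continuity show that $Q$ is affine in $v$ and that $Q^{-1}$ is affine in $t$.

Since $\mathcal L$ is concave in $v$ for every $\xi$, the coefficient $l$ is also affine in $v$. The function $-\mathcal L(t,\xi,\cdot)$ is the conjugate of $\varphi(t,\xi,\cdot)$. The interior of its domain is $\mathcal V$, because the recession function of this slice is the restriction to $E_0$ of the recession function of $\varphi$.

For fixed $t$, these conjugates therefore differ by affine functions. So the slices $\varphi(t,\xi,\cdot)$ are translates of $\varphi(t,0,\cdot)$, raised by $\mathcal L(t,\xi,0)-\mathcal L(t,0,0)$. Integrate out $r$ in $e^{-\varphi}$. Conditionally on $t$, the variable $\xi$ is then Gaussian with mean $\xi^\circ(t)=-(Q^{-1}l)(t,0)$.

For every $\pi$, the function
$$\min_\xi[\mathcal L(t,\xi,0)-\langle\pi,\xi\rangle]=-\tfrac12\langle\pi,Q(t,0)^{-1}\pi\rangle-\langle\pi,\xi^\circ(t)\rangle+\min_\xi\mathcal L(t,\xi,0)$$
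is convex in $t$. Its first term is affine in $t$. Scaling $\pi$ by large positive and negative factors shows that $\xi^\circ$ is affine. Since $e^{-\varphi}$ has mean zero,
$$\xi^\circ(0)=\xi^\circ(\mathbb E\,t)=\mathbb E\,\xi=0.$$

**Step 4: conclusion.** The pair $(\omega_j,\eta_j)$ representing $(\Pi(u),u-\Pi(u))$ has $w=0$, so it is bounded. Any limit has $t=0$, $v=0$, $\pi=Q(0,0)\xi$ and $\pi=-S\xi$. Thus $\xi=\pi=0$. For $\zeta_j=(\Pi(u)-x_j)/\sqrt{\tau_j}$, (10) gives
$$(I-P_j)^{1/2}\zeta_j=P_j^{1/2}\omega_j\to0,\qquad P_j^{1/2}\zeta_j=-(I-P_j)^{1/2}\eta_j\to0.$$
This proves (13).

By Egorov's theorem, almost every $u$ is a density point of a set on which (13) is uniform. Both $\Pi$ and $\Pi_\tau$ are $1$-Lipschitz. If $P(u)$ exists at such a point, it follows that
$$\big(\Pi_\tau(u+\sqrt\tau h)-\Pi(u)\big)/\sqrt\tau\to P(u)h\quad\text{locally uniformly in }h.$$
Finally, $(\Sigma+\tau I)\,dz=du$ gives $|dz|_\Sigma\le|du|/\sqrt\tau$. By (3), the derivatives $h\mapsto P_\tau(u+\sqrt\tau h)$ are uniformly Lipschitz. They therefore converge locally uniformly to $P(u)$. ∎

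We now turn to the iterates, for either kind of prior. The hypotheses of Theorem 2.1 give
$$\gamma_k\le C\tau_k,\qquad 0\le\rho_k:=\tau_k/\tau_{k+1}-1\le\gamma_k/2.$$
They also give $\varepsilon\in(0,\frac12)$ such that, for large $k$,
$$\gamma_kLV/\tau_{k+1}\le2-2\varepsilon,\qquad\gamma_k\le\varepsilon/2.\tag{16}$$
The earlier iterations affect only constants.

Let $\bar H_k$ be the average of $\nabla_x^2f$ over $[x_k,x_{k+1}]$, and let $\bar\Sigma_k$ be the average of $\Sigma$ over $[z_k,z_{k+1}]$. With $w_k=z_{k+1}-z_k$,
$$w_k=\rho_kz_k-\frac{\gamma_k}{\tau_{k+1}}\bar H_kd_k,\qquad d_{k+1}=(1-\gamma_k)d_k+\bar\Sigma_kw_k.\tag{17}$$
In particular $|w_k|\le C\gamma_k/\tau_k\le C$.

**Lemma A.5.** *Part 1 of Theorem 2.1 holds. Moreover, put $a_k=1+|w_k|_{\bar\Sigma_k}/\gamma_k$. Uniformly on compact sets of parameters,*
$$|d_k|^2\le C\tau_k,\qquad\sum_{K/2\le k<K}\gamma_ka_k^2\le C.$$

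*Proof.* We have $\sigma(z)-\langle z,m(z)\rangle\le\nu$. For the uniform prior this is due to Kalai & Vempala (2006). For a finite prior it follows from $\langle z,m(z)\rangle\ge\Lambda(z)\ge\sigma(z)-\nu$. The objective gap $h_k$ therefore satisfies
$$h_{k+1}\le(1-\gamma_k)h_k+\gamma_k\beta_k,\qquad\beta_k=\nu\tau_k+LD^2\gamma_k/2.$$
Since $\beta_{k+1}\ge(1-\gamma_k/2)\beta_k$ and $\gamma_0=1$, induction gives $h_k\le2\beta_k$.

Next consider the dual objective
$$\mathcal D_\tau(x)=\langle\nabla f(x),x\rangle-f(x)+\tau\Lambda(-\nabla f(x)/\tau),$$
which is bounded on $\mathcal C$ uniformly in $\tau$. Convexity of $f$, the bound $\Sigma\preceq VI$ and (16) give
$$\mathcal D_{\tau_k}(x_{k+1})-\mathcal D_{\tau_k}(x_k)\le-\gamma_k\Big(1-\gamma_k-\frac{\gamma_kLV}{2\tau_k}\Big)|d_k|^2_{\bar H_k}\le-c\gamma_k|d_k|^2.$$
Also $\partial_\tau\mathcal D_\tau\ge\Lambda(z)-\sigma(z)\ge-C\log(2+1/\tau)$, where $z=-\nabla f(x)/\tau$. For the uniform prior, the last bound follows by shrinking $\mathcal C$ towards a maximizer of $\langle z,\cdot\rangle$ by the factor $1/(1+D|z|)$. The bound is integrable at $\tau=0$, so
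$$\textstyle\sum_k\gamma_k|d_k|^2\le C.\tag{18}$$

We have $|z|_{\Sigma(z)}\le C$ for all $z$. For the uniform prior this was noted after (11). For a finite prior, a point with gap $g=\sigma(z)-\langle z,s\rangle$ has $\mu_z$-mass at most $e^{-g}/\mu_{\min}$, and $g^2e^{-g}$ is bounded. Comparing densities gives $\Sigma(z+w)\preceq e^{D|w|}\Sigma(z)$. Hence $|z_k|_{\bar\Sigma_k}\le C$.

Put $v=\bar H_k^{1/2}d_k$ and $M=\bar H_k^{1/2}\bar\Sigma_k\bar H_k^{1/2}/\tau_{k+1}$. By (17),
$$\bar H_k^{1/2}d_{k+1}=\big(I-\gamma_k(I+M)\big)v+\rho_k\sqrt{\tau_{k+1}}\,M^{1/2}\zeta,\qquad|\zeta|=|z_k|_{\bar\Sigma_k}\le C.$$
By (16), $(I-\gamma_k(I+M))^2\preceq(1-\frac74\gamma_k)I-\varepsilon\gamma_kM$. When we square the last display, the cross term is at most $C\gamma_k\sqrt{\tau_k}|v|_M$, and the final term contributes at most $C\gamma_k\tau_k$. With $e_k=|v|^2/\tau_k$ and $n_k=|v|_M^2/\tau_k$, we obtain
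$$e_{k+1}\le(1+\iota_k)\Big[(1-\tfrac54\gamma_k)e_k-\tfrac\varepsilon2\gamma_kn_k+C\gamma_k\Big].$$
Here $\iota_k=C(\gamma_k|d_k|+\gamma_{k+1}|d_{k+1}|)$ accounts for the change from $\bar H_k$ to $\bar H_{k+1}$.

By (18), $\iota_k$ is at most $\gamma_k/4$ plus a summable sequence. So $e_k$ is bounded. Summing the inequality gives $\sum_{K/2\le k<K}\gamma_kn_k\le C$. Finally, (17) gives $a_k^2\le C(1+n_k)$. ∎

**Lemma A.6.** *Let $u=x^*-\nabla_xf(x^*;\theta)$ and $P_k=\Sigma(z_k)(\Sigma(z_k)+\tau_kI)^{-1}$. For almost every $\theta$, the derivative $P(u)$ exists,*
$$P_k\to P(u),\qquad\text{and}\qquad\|P_{k+1}-P_k\|\le C\gamma_ka_k.$$

*Proof.* Optimality means $x^*=\Pi(u)$. For fixed $\vartheta$, the parameter $q=\Pi(u)-u-\nabla_xg(\Pi(u);\vartheta)$ is thus a Lipschitz function of $u$. So we may discard any null set of $u$.

Put $y^*=u-x^*$. Lemma A.5 and strong convexity give $|s_k-x^*|+|y_k-y^*|\le C\sqrt{\tau_k}$. For $\tilde P=\Sigma(\Sigma+\tau I)^{-1}$, differentiation shows that
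$$\pm d\Sigma\preceq\lambda\Sigma\quad\Longrightarrow\quad\|d\tilde P\|\le(\lambda+|d\tau|/\tau)\,\|\tilde P(I-\tilde P)\|.\tag{19}$$

For the uniform prior, $P_k=P_{\tau_k}(s_k+y_k)$. Proposition A.4 gives the convergence. Integrating (19) with (3) gives the bound on the increments.

For a finite prior, almost every $u$ has the following property. The point $x^*$ lies in the relative interior of a face $F$, and $y^*$ lies in the relative interior of its normal cone. Then $P(u)$ is the orthogonal projector onto the direction space of $F$.

Along $[z_k,z_{k+1}]$, the mass outside $F$ is $O(e^{-c/\tau_k})$. The weights on $F$ are bounded below, because $s_k\to x^*$ and $|w_k|\le C$. So, up to $O(e^{-c/\tau_k})$, the covariance is supported on the direction space of $F$ and is uniformly positive there. Therefore $\tilde P=P(u)+O(\tau_k)$ along the segment.

The third-moment formula gives $\pm d\Sigma\preceq D|dz|\Sigma$. Now (19) yields $\|P_{k+1}-P_k\|\le C\tau_k(|w_k|+\gamma_k)\le C\gamma_k$. ∎

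*Proof of Theorem 2.1.* Parts 2 and 3 remain. We write $|\cdot|$ also for the Frobenius norm. Define
$$A_k=I+H_k^{1/2}\Sigma(z_k)H_k^{1/2}/\tau_k,\qquad b_k=H_k^{-1/2}B_k,\qquad E_k=H_k^{1/2}J_k+b_k.$$
Recursion (2) becomes
$$E_{k+1}=(I-\gamma_kA_k)E_k+\gamma_kb_k+r_k,\qquad|r_k|\le C\gamma_k|d_k|(1+|E_k|).\tag{20}$$
By (16), $\gamma_kI\preceq\gamma_kA_k\preceq(2-\varepsilon)I$, so $\|I-\gamma_kA_k\|\le1-\gamma_k$. Since $d_k\to0$ uniformly, $E_k$ is bounded. This proves part 2.

Fix a parameter at which $J^*$ exists and Lemma A.6 holds. Let $H$, $B$ and $P$ be the limits of $H_k$, $B_k$ and $P_k$. Differentiating $x^*=\Pi(x^*-\nabla_xf(x^*;\theta))$ gives
$$(I-P+PH)J^*=-PB.$$
The matrix on the left is invertible whenever $0\preceq P\preceq I$ and $H\succ0$. Indeed, a kernel vector $v$ satisfies $v=Ph$ and $Hv=-(I-P)h$ with $h=v-Hv$. Then $\langle v,Hv\rangle\le0$, so $v=0$.

A direct computation gives
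$$A_k^{-1}=H_k^{1/2}(I-P_k+P_kH_k)^{-1}(I-P_k)H_k^{-1/2},$$
which is a Lipschitz function of $(P_k,H_k)$. Consequently
$$t_k:=A_k^{-1}b_k\to t_\infty:=H^{1/2}J^*+H^{-1/2}B,$$
and the increments of $A_k^{-1}$ and of $t_k$ are at most $C\gamma_ka_k$. We must show that $E_k\to t_\infty$.

The matrices $A_k$ may be unbounded, so we compare $E_k$ with a target that follows $t_k$ only where $A_k$ is large. For $R\ge1$, put
$$F_k=R(A_k+RI)^{-1},\qquad T_k=t_k-F_k(t_k-t_\infty).$$
Then $T_k\to t_\infty$, and
$$\|A_k^{1/2}F_k\|\le R^{1/2},\qquad\|A_k^{-1/2}(I-F_k)\|\le R^{-1/2},\qquad\|F_{k+1}-F_k\|\le CR\gamma_ka_k.$$
By (20), the error $\Delta_k=E_k-T_k$ satisfies $\Delta_{k+1}=\Delta_k-\gamma_k(A_k\Delta_k-g_k)$, where
$$g_k=A_kF_k(t_k-t_\infty)+\frac{r_k-(I-F_k)(t_{k+1}-t_k)+(F_{k+1}-F_k)(t_{k+1}-t_\infty)}{\gamma_k}.$$
For fixed $R$, the preceding bounds give $|A_k^{-1/2}g_k|\le(CR^{-1/2}+o(1))\,a_k$, with $C$ independent of $R$.

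Write $v=A_k^{1/2}\Delta_k$ and $h=A_k^{-1/2}g_k$. Then
$$|\Delta_{k+1}|^2\le|\Delta_k|^2-2\gamma_k\langle v,v-h\rangle+(2-\varepsilon)\gamma_k|v-h|^2\le(1-\tfrac\varepsilon2\gamma_k)|\Delta_k|^2+C\gamma_k|h|^2.$$
Iterate this over $K/2\le k<K$. The product of the contraction factors tends to $2^{-\varepsilon}$. By Lemma A.5, the forcing terms sum to at most $C/R+o(1)$. Since $\Delta_k$ is bounded, $\limsup_k|E_k-t_\infty|^2\le C/R$. Letting $R\to\infty$ gives $J_k\to J^*$. Convergence in $L^p_{\rm loc}$ follows from part 2. ∎

### A.3 Sharpness Details

*Proof of Theorem 3.1.* In this proof put $y_k=\theta-x_k$ and $E_k=\partial_\theta y_k$. For $\theta\in\operatorname{int}\mathcal C$, we have $E_k=J^*-J_k$. So we must bound the total variation of $y_k$ from below. With $z_k=Ly_k/\tau_k$,
$$y_{k+1}=(1-\gamma_k)y_k+\gamma_k(\theta-m(z_k)),\qquad E_{k+1}=\Big(1-\gamma_k-\frac{L\gamma_k}{\tau_k}m'(z_k)\Big)E_k+\gamma_k.\tag{21}$$
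In particular,
$$|E_k|\ge1\ \text{ and }\ \frac{L\gamma_k}{\tau_k}m'(z_k)\ge1+\lambda>2\quad\Longrightarrow\quad|E_{k+1}|\ge\lambda|E_k|.\tag{22}$$

**Part 1.** Let $c<1$ be as in the statement. Put $\eta=2/c>2$ and $\mathcal C=[-1,1/\eta]$. The piecewise affine map $F(Y)=Y-\Pi(\eta Y)$ preserves $[-3,3]$. Its slope is $1-\eta<-1$ on $\mathcal C/\eta$ and $1$ elsewhere.

To the left of $\mathcal C/\eta$, orbits move right by $1$. To its right, they move left by $1/\eta$, which is less than its length. So orbits in $[-3,3]$ visit $\mathcal C/\eta$ with bounded gaps. Hence some iterate $F^p$ has all slopes of modulus at least $10$ on $[-3,3]$.

Choose $\ell<1/\eta^2$ shorter than every affine piece of $F^p$. On any subinterval of $[-3,3]$ of length $\ell$, the oscillation of $F^p$ is at least $5\ell$.

Fix $\lambda\in(1,\eta-1)$. For every $\epsilon>0$, there is a finite prior on $\mathcal C$ such that $\tilde m(Y)=m(\eta Y/V)$ satisfies
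$$\sup_Y|\tilde m(Y)-\Pi(\eta Y)|\le\epsilon,\qquad\tilde m'\ge1+\lambda\ \text{ on }[-\ell,\ell].$$
To see this, first take the density proportional to $e^{-Ns^2/2}$ on $\mathcal C$. Its tilts are truncated Gaussians, of variance at most $1/N$. As $N\to\infty$, we have $m(N\zeta)\to\Pi(\zeta)$ uniformly, and $Nm'(N\zeta)\to1$ locally uniformly in $\operatorname{int}\mathcal C$. So $NV\to1$, and both bounds hold strictly for large $N$.

Now discretize the density finely, keeping both endpoints. Means and variances converge uniformly for bounded tilts. For large tilts, monotonicity keeps the mean near an endpoint, and the variance is at most $D$ times that distance. So $V$ converges too, and the bounds persist.

Take $x_0=\theta_0=m(0)$ and $\mathcal I=[\theta_0-\epsilon,\theta_0+\epsilon]$. Then $Y_k=y_k/\gamma_k$ satisfies
$$Y_{k+1}=\frac{\gamma_k}{\gamma_{k+1}}\big[(1-\gamma_k)Y_k+\theta-\tilde m(Y_k)\big].$$
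For small $\epsilon$, the term $\theta-\tilde m(Y)$ has sign opposite to $Y$ when $|Y|\ge1$. Induction gives $|Y_k|\le3$ on $\mathcal I$. For small $\epsilon$ and large $k$, we also have $|Y_{k+p}-F^p(Y_k)|\le\ell$.

So if $Y_k$ has oscillation at least $\ell$ on a subinterval of $\mathcal I$, then $Y_{k+p}$ has oscillation at least $3\ell$ there. That subinterval splits into two, on each of which $Y_{k+p}$ has oscillation at least $\ell$.

Such subintervals exist at arbitrarily late times. Otherwise, since $Y_k(\theta_0)=0$, we would have $|Y_k|\le\ell$ for all $k$ on some neighbourhood of $\theta_0$. As $E_0=1$, (22) would give $|E_k|\ge\lambda^k$ there, although $y_k$ is bounded.

The number of these subintervals thus doubles every $p$ steps, and each contributes $\gamma_k\ell$ to $\int_{\mathcal I}|E_k|$. Since $|E_{k+1}|\le C|E_k|+1$, the exponential lower bound extends to the intermediate times.

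**Parts 2 and 3.** For both priors, $m(4)\ge0.99$ and $m(-4)\le-0.99$. Let $\mathcal I=[0.4,0.6]$, and consider the times from which $\tau_k\le L\gamma_k/400$ always holds. A *crossing at time $k$* is a subinterval of $\mathcal I$ at whose endpoints $z_k$ takes the values $-4$ and $4$. By (21),
$$z_k=-4\ \Rightarrow\ y_{k+1}\ge1.38\gamma_k,\qquad z_k=4\ \Rightarrow\ y_{k+1}\le-0.38\gamma_k.\tag{23}$$

A crossing therefore contains points $\theta_1,\theta_2,\theta_3$, in monotone order, with $z_k(\theta_1)=-4$, $z_{k+1}(\theta_2)=4$ and $z_{k+1}(\theta_3)=-4$. In particular it contains a crossing at time $k+1$. For $k\ge1$,
$$y_{k+2}(\theta_1)\ge1.38(1-\gamma_{k+1})\gamma_k-0.6\gamma_{k+1}\ge0.09\gamma_{k+1}.$$
Together with (23), this shows that $z_{k+2}>4$ at $\theta_1$ and $\theta_3$, and $z_{k+2}<-4$ at $\theta_2$. So each crossing contains two crossings at time $k+2$ with disjoint interiors. Each crossing at time $k$ contributes at least $\gamma_k$ to $\int_{\mathcal I}|E_{k+1}|$. One crossing thus suffices for explosion.

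In part 2, $y_0=\theta-\frac12$ gives a crossing at time $0$.

In part 3, $m(0)=\frac12$, so $y_k(\frac12)=0$ for all $k$. Fix $L_0>0$. Choose $k_0$ so that, for $k\ge k_0$ and $L>L_0$, we have $\tau_k\le L\gamma_k/400$ and $L\gamma_km'/\tau_k\ge4$ on $[-4,4]$. If the sequence $E_k(\frac12)$ is bounded, then (21) forces
$$E_{k_0}(\tfrac12)=-\sum_{j\ge k_0}\gamma_j\prod_{i=k_0}^j\Big(1-\gamma_i-\frac{L\gamma_i}{\tau_i}m'(0)\Big)^{-1}.$$
The right side is analytic in $L>L_0$ and tends to $0$ at infinity. The left side is a polynomial in $L$ that equals $1$ at $L=0$. So equality holds for only countably many $L$.

For every other $L>L_0$, there is $k_1\ge k_0$ with $|E_{k_1}|>1$ on a closed neighbourhood $\mathcal J\subset\mathcal I$ of $\frac12$. Let $\mathcal J_k$ be the component containing $\frac12$ of
$$\{\theta\in\mathcal J:\ |z_j|\le4\text{ for }k_1\le j\le k\}.$$
By (22), $|E_k|\ge3^{k-k_1}$ on $\mathcal J_k$. So $y_k$ is strictly monotone there, and $\mathcal J_k$ shrinks to a point.

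For large $k$, each endpoint of $\mathcal J_k$ has $|z_j|=4$ for some $j\in[k_1,k]$. By (23), necessarily $j=k$. Monotonicity makes the two signs opposite, so $\mathcal J_k$ is a crossing. Letting $L_0$ decrease to $0$ along a sequence completes the proof. ∎
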